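\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\B}{\mathbb{B}_\ast}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dn}[1]{\lVert#1\rVert_\ast}
\newcommand{\hq}{\lfloor q/2\rfloor}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
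\numberwithin{equation}{section}

\title{The norm changes the convergence rate of norm minimization-based convex vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The outer approximation algorithm of Ararat, Ulus and Umer for convex vector optimization can be run with any norm, and its worst-case rate is the same for all $\ell_p$-norms with $1<p<\infty$. We ask whether the norm can change the rate on a \emph{fixed} problem. We prove that it can change the exponent if and only if there are $q\geq4$ objectives, and we classify all norms by an index $\sigma$ determined by the faces of the dual unit ball. Problems whose extreme normals lie on finitely many algebraic curves can be approximated within $\epsilon$ by $\mathcal{O}(\epsilon^{-1/2})$ halfspaces. For every norm and every polyhedral ordering cone, there is such a problem on which the algorithm needs $\epsilon^{-m/2+o(1)}$ iterations, where $m=\min\{\sigma,\hq\}$, however ties are broken. This exponent is sharp. Every $\ell_p$-norm with $p<\infty$ suffers the largest possible loss on the positive orthant. In contrast, norms of Chebyshev type, used with extreme dual solutions and without truncation, are optimal up to a constant factor on every semialgebraic problem.
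\end{abstract}

\section{Introduction}

In a convex vector optimization problem (CVOP), $q$ objectives are minimized over a convex set with respect to the order induced by a cone $C$. Algorithms of Benson type \cite{benson,lru} solve such a problem by enclosing its upper image in a polyhedron, which they refine by one supporting halfspace at a time. The classical versions find this halfspace by moving from a vertex in a fixed direction. Ararat et al.\ \cite{auu1} proposed to project the vertex onto the upper image instead. This removes the direction parameter, but leaves the user with the choice of a norm.

The existing convergence results suggest that this choice affects only constants. In \cite{auu2}, the upper image is truncated by a halfspace and a farthest vertex is cut off in each iteration. The error after $k$ iterations is shown to be $\mathcal{O}(k^{-1/(q-1)})$ for every norm and $\mathcal{O}(k^{-2/(q-1)})$ for the Euclidean norm, building on the theory of Hausdorff methods \cite{kamenev,lotov}. The second rate is optimal in the worst case. Recently, Alshahrani extended it to inner product norms \cite{alsh2} and to all $\ell_p$-norms with $1<p<\infty$ \cite{alsh1}, and observed rates independent of $p$ in experiments with $q\in\{2,3\}$.

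These are worst-case rates, attained by upper images that are curved in all directions. Many problems are simpler. For instance, a product of biobjective problems can be approximated at the rate $\mathcal{O}(k^{-2})$ for every $q$. In this paper, we ask whether the convergence rate on a given problem depends on the norm, and which norms take advantage of a simple upper image.

We assign to each norm an index $\sigma\in\{1,\ldots,q\}$. Our main result, Theorem~\ref{thm:main}, concerns problems whose extreme normals form a one-dimensional set. It identifies $\frac12\min\{\sigma,\hq\}$ as the worst-case exponent of the number of iterations, whereas the exponent $\frac12$ is always achievable. In particular, for $C=\R^q_+$, there is a problem on which the algorithm of \cite{auu2} has error
\[
k^{-2/\hq+o(1)}\quad\text{with the Euclidean norm,}\qquad \mathcal{O}(k^{-2})\quad\text{with the $\ell_\infty$-norm,}
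\]
provided that extreme dual solutions are used in the second case. No problem has a larger ratio of exponents. For $q\leq3$, the exponent is independent of the norm, which is consistent with the experiments in \cite{alsh1}.

The loss occurs at nonsmooth boundary points. If the dual norm is not linear on the dual cone, then the deepest cut may be a combination of several extreme normals. The algorithm can then be made to try all such combinations before it adds any one of the extreme normals.

The closest instance-wise analysis that we know is that of Daskalakis et al.\ \cite{ddy}, who show that the biobjective chord algorithm is optimal up to a logarithmic factor. Approximation exponents of individual convex bodies were introduced by Schneider and Wieacker \cite{sw}, and our comparison of two arbitrary norms adapts the flag decomposition of Vernicos and Walsh \cite{vw}. It is also known in integer programming that the normalization of a separation problem matters: linear normalizations produce facets \cite{cw}, while norm constraints produce deepest cuts \cite{ht}. We are not aware of an earlier result showing that the norm changes a convergence exponent.

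The remaining sections are arranged as follows. Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:alg} recalls the algorithm. The index and the main theorem are given in Section~\ref{sec:index}. Upper bounds are proved in Section~\ref{sec:upper} and the lower bound in Sections~\ref{sec:force} and~\ref{sec:slow}. Section~\ref{sec:example} treats an elementary example, and Section~\ref{sec:concl} concludes.

\section{Preliminaries and problem definition}\label{sec:prelim}

Let $q\geq2$, and let $\norm{\cdot}$ be a norm on $\R^q$ with dual norm $\dn{\cdot}$ and dual unit ball $\B$. A \emph{unit vector} is a vector $w$ with $\dn{w}=1$. The Euclidean norm is $|\cdot|$. We write $\ri A$ for the relative interior of a set $A$, $\cone A$ for the convex cone generated by $A$, and $h_A(w):=\inf_{y\in A}w\T y$. All normals point inward. Constants in $\mathcal{O}$, $\Omega$, $\Theta$ may depend on the problem and on the parameters of the algorithm.

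\begin{problem}
Let $C\subseteq\R^q$ be a solid pointed polyhedral cone with dual cone $C^+$. Let $\cX\subseteq\R^n$ be compact and convex with nonempty interior, and let $\Gamma\colon\cX\to\R^q$ be continuous and $C$-convex. The CVOP is to minimize $\Gamma$ over $\cX$ with respect to $C$. Its upper image is $\cP:=\Gamma(\cX)+C$.
\end{problem}

The function $h:=h_{\cP}$ is concave, positively homogeneous and Lipschitz on $C^+$. For $w\in C^+$ and $y\in\cP$, we put
\[
\cH(w):=\{y'\in\R^q\mid w\T y'\geq h(w)\},\qquad N(y):=\{w'\in C^+\mid (w')\T y=h(w')\}.
\]
We fix $c\in\Int C$ and let $\Delta:=\{w\in C^+\mid c\T w=1\}$.

\begin{definition}
An \emph{extreme normal} is a vector $u\in\Delta$ that spans an extreme ray of $N(y)$ for some $y\in\cP$. The set of extreme normals is denoted by $E$. The \emph{normal dimension} of the problem is the least dimension of a semialgebraic set containing $E$.
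\end{definition}

The normal dimension is at most $q-1$. For a product of biobjective problems, it is at most one.

We use three classical results. By Straszewicz's theorem, each extreme point of a closed convex set is a limit of exposed points \cite[Theorem 18.6]{rock}. By the upper bound theorem, a polytope in $\R^q$ with $M$ facets has $\mathcal{O}(M^{\hq})$ vertices \cite{mcm}. By the Yomdin--Gromov lemma, a bounded semialgebraic set of dimension at most $d$, where $d\geq1$, is covered by the images of finitely many $C^2$ maps on $(0,1)^d$ with bounded first and second derivatives \cite{pw}.

\section{The algorithm}\label{sec:alg}

Fix generators $w_1,\ldots,w_J$ of $C^+$ and let $\cP_0:=\bigcap_j\cH(w_j)$. Let $S:=\{y\mid\bar w\T y\leq\gamma\}$, where $\bar w\in\Int C^+$ and $\gamma$ are such that $\Gamma(\cX)\subseteq\Int S$. This covers the choice in \cite{auu2}. We also allow $\gamma=+\infty$, which gives the untruncated algorithm of \cite{auu1} with the farthest vertex rule. Put $\cA:=\cP\cap S$ and $\cA_0:=\cP_0\cap S$.

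Iteration $k\geq0$ selects a vertex $v^k$ of $\cA_k$ that is farthest from $\cA$. Its distance $\delta_k$ is the Hausdorff distance between $\cA_k$ and $\cA$. If $\delta_k>0$, then the algorithm computes a nearest point $y^k\in\cA$, a point $x^k\in\cX$ with $y^k\in\Gamma(x^k)+C$, and an optimal solution $(w^k,\lambda^k)$ of the dual problem
\begin{equation}\label{eq:dual}
\max\big\{h(w)-w\T v^k+\lambda(\bar w\T v^k-\gamma)\ \big|\ w\in C^+,\ \lambda\geq0,\ \dn{w-\lambda\bar w}\leq1\big\}.
\end{equation}
For $\gamma=+\infty$, the terms containing $\lambda$ are omitted and $\lambda^k:=0$. Let $n^k:=w^k-\lambda^k\bar w$. By \cite{auu1} and \cite[Sections 3 and 5]{auu2}, the value of \eqref{eq:dual} is $\delta_k$, and
\begin{equation}\label{eq:facts}
\dn{n^k}=1,\qquad (n^k)\T(y^k-v^k)=\delta_k,\qquad (n^k)\T y^k=h_{\cA}(n^k).
\end{equation}
The next approximation is $\cA_{k+1}:=\{y\in\cA_k\mid (n^k)\T y\geq(n^k)\T y^k\}$.

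\begin{definition}
A \emph{run} is an execution of these steps, with arbitrary choices among ties, that continues as long as $\delta_k>0$. Let $K(\epsilon)$ be the number of iterations with $\delta_k>\epsilon$. The \emph{exponent} of the run is
\[
\limsup_{\epsilon\downarrow0}\frac{\log(1+K(\epsilon))}{\log(1/\epsilon)}.
\]
A run is \emph{basic} if, for every $k$, we have $\lambda^k=0$ and $w^k$ is an extreme point of the solution set of \eqref{eq:dual} with $\lambda$ fixed at zero.
\end{definition}

Thus $K(\epsilon)$ is the number of cuts made with tolerance $\epsilon$, and $K(\epsilon)=\mathcal{O}(\epsilon^{-a})$ is equivalent to $\delta_k=\mathcal{O}(k^{-1/a})$. Basic runs always exist for $\gamma=+\infty$.

\section{The index of a norm}\label{sec:index}

\begin{definition}
For a unit vector $w$, let $F(w)$ be the smallest face of $\B$ containing $w$. The \emph{index} of the norm with respect to $C$ is
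\[
\sigma:=\max\{q-\dim F(w)\mid w\in\Int C^+,\ \dn{w}=1\}.
\]
\end{definition}

\begin{remark}\label{rem:index}
We have $\sigma=1$ if and only if $\dn{\cdot}$ is locally linear on $\Int C^+$, that is, linear on $C^+$. We call such norms of \emph{Chebyshev type}. They exist for every $C$, since one can take $\B=\conv(\Delta\cup-\Delta)$. Every smooth norm has index $q$. For $C=\R^q_+$, the sum of the $s$ largest absolute coordinates has $\B=\{w\mid\norm{w}_\infty\leq1,\ \norm{w}_1\leq s\}$ and index $s$. In particular, $\ell_\infty$ has index $1$ and all other $\ell_p$-norms have index $q$.
\end{remark}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $C$, the generators of $C^+$, and a norm of index $\sigma$. Let $m:=\min\{\sigma,\hq\}$.
\begin{enumerate}[(a)]
\item On a problem of normal dimension at most one, every basic run has exponent at most $m/2$. If $\sigma\geq\hq$, then this holds for every run.
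\item There is a problem of normal dimension at most one on which every run, for every admissible $S$, has exponent $m/2$ and satisfies
\[
K(\epsilon)=\Omega\big(\epsilon^{-m/2}\log^{-2m}(1/\epsilon)\big).
\]
On the same problem, for every admissible $S$ and every norm of Chebyshev type, basic runs exist and satisfy $K(\epsilon)=\mathcal{O}(\epsilon^{-1/2})$.
\end{enumerate}
\end{theorem}

Both parts use a description of the index by simplices. Linearly independent vectors $a^1,\ldots,a^s\in C^+$ are called \emph{centered} if every minimizer of $\dn{\cdot}$ over their convex hull lies in its relative interior. This property persists under small perturbations. For a subspace $L$, an extreme point of $\B\cap L$ is called \emph{$L$-extreme}.

\begin{lemma}\label{lem:index}
Let $a^1,\ldots,a^s\in C^+$ be a basis of a subspace $L$, and let $W:=\ri\cone\{a^1,\ldots,a^s\}$.
\begin{enumerate}[(a)]
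\item If the basis is centered, then $W$ contains an $L$-extreme vector.
\item Let $w\in W$ be $L$-extreme. Then, arbitrarily close to $w$, there is a unit vector $w'\in W$ such that, for some $z$, we have $z\T w'=1$ and $z\T u<\dn{u}$ for all $u\in L\setminus\cone\{w'\}$. Moreover, $s\leq\sigma$.
\item If $1\leq m\leq\sigma$, then there is $w^\ast\in\Int C^+$ each of whose neighborhoods contains a centered $m$-tuple.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By convexity, the minimizers over the simplex are exactly the minimizers over its affine hull. They form a face of a multiple of $\B\cap L$. Normalize an extreme point of this face.

(b) Straszewicz's theorem for $\B\cap L$ gives $w'$ and $z$. The vertices of a small simplex around $w'$ in $\{u\in L\mid z\T u=1\}$ are centered. Perturb them into $\Int C^+$. By (a), some $\hat w\in\Int C^+$ is $\hat L$-extreme for a subspace $\hat L$ of dimension $s$. Since $\hat w\in\ri F(\hat w)$, the span of $F(\hat w)-\hat w$ meets $\hat L$ only in zero. Hence $s\leq q-\dim F(\hat w)\leq\sigma$.

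(c) Let $w^\ast$ attain the maximum defining $\sigma$. Choose an $m$-dimensional subspace $L\ni w^\ast$ that meets the span of $F(w^\ast)-w^\ast$ only in zero. Then $w^\ast$ is $L$-extreme, and the proof of (b) gives the required tuples.
\end{proof}

\section{Upper bounds on the number of iterations}\label{sec:upper}

The bounds in this section are packing arguments in the tradition of \cite{dudley,lotov}. Let $\hat y^k:=y^k$ if $\gamma<+\infty$, and $\hat y^k:=\Gamma(x^k)$ otherwise. These points form a bounded set, and $\hat y^k$ minimizes $y\mapsto(n^k)\T y$ over $\cA$.

\begin{lemma}\label{lem:sep}
The iterations of a run can be divided into $\mathcal{O}(1)$ classes such that $(n^l)\T(\hat y^k-\hat y^l)\geq\delta_k/2$ whenever $l<k$ belong to the same class.
\end{lemma}

\begin{proof}
Choose classes within which $\dn{n^l-n^k}\leq\frac12$. Since $v^k$ satisfies cut $l$, \eqref{eq:facts} gives
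\[
(n^l)\T(y^k-y^l)\geq(n^l)\T(y^k-v^k)\geq\delta_k/2.
\]
If $\gamma=+\infty$, then we also require the normals in a class to lie in the relative interior of one face of $C^+$. The vector $y^k-\hat y^k\in C$ is orthogonal to $n^k$, hence to that face, and the claim follows.
\end{proof}

\begin{proposition}\label{prop:basic}
If the normal dimension is at most $d$, where $d\geq1$, then every basic run satisfies $K(\epsilon)=\mathcal{O}(\epsilon^{-\sigma d/2})$.
\end{proposition}

\begin{proof}
The solution set of \eqref{eq:dual} with $\lambda=0$ is $\{w\in N(y^k)\cap\B\mid w\T(y^k-v^k)=\delta_k\}$, a face of $N(y^k)\cap\B$. Thus $w^k$ is extreme in $N(y^k)\cap\B$. By Carath\'eodory's theorem, $w^k$ is a positive combination of linearly independent extreme normals in $N(y^k)$. It is $L$-extreme for their span $L$, so there are at most $\sigma$ of them by Lemma~\ref{lem:index}(b). Allowing repetitions, we write
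\[
w^k=\sum_{i=1}^\sigma\alpha_i^ku_i^k,\qquad u_i^k\in E\cap N(\hat y^k),\qquad \alpha_i^k\geq0,\qquad\sum_i\alpha_i^k=c\T w^k\leq\norm{c}.
\]

Cover $E$ by the maps of the Yomdin--Gromov lemma, and let $\psi$ be one of them. Suppose that $u=\psi(t)\in N(y)$ and $u'=\psi(t')\in N(y')$, where $y,y'$ are among the points $\hat y^k$. Put $p:=D\psi(t)\T y$ and $p':=D\psi(t')\T y'$. By Taylor's formula, there is a constant $\Lambda>0$ such that
\begin{equation}\label{eq:minty}
(u')\T y-h(u')\leq(u'-u)\T(y-y')\leq(p-p')\T(t'-t)+\Lambda|t'-t|^2\leq\frac{|\xi'-\xi|^2}{4\Lambda},
\end{equation}
where $\xi:=2\Lambda t-p$ and $\xi':=2\Lambda t'-p'$.

Refine the classes of Lemma~\ref{lem:sep} so that, for each $i$, one map covers all the vectors $u_i^k$ of a class. Let $\xi_i^k\in\R^d$ be associated with $(u_i^k,\hat y^k)$ as above. For $l<k$ in one class with $\delta_k>\epsilon$, \eqref{eq:minty} yields
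\[
\frac\epsilon2<\sum_i\alpha_i^l\big((u_i^l)\T\hat y^k-h(u_i^l)\big)\leq\frac{\norm{c}}{4\Lambda}\max_i|\xi_i^l-\xi_i^k|^2.
\]
The vectors $(\xi_1^k,\ldots,\xi_\sigma^k)$ therefore lie in a bounded subset of $\R^{\sigma d}$ and have mutual distances $\Omega(\sqrt\epsilon)$. There are $\mathcal{O}(\epsilon^{-\sigma d/2})$ of them.
\end{proof}

Next, we compare an arbitrary run with the best approximation. Let $S'$ be $S$ if $\gamma$ is finite, and any admissible halfspace otherwise. Let $M(\epsilon)$ be the least number of facets of a polytope that contains $\cP\cap S'$ and lies within distance $\epsilon$ of it.

\begin{proposition}\label{prop:compare}
There is $\kappa>0$ such that every run satisfies
\[
M(\kappa\epsilon)\leq K(\epsilon)+J+1,\qquad K(\epsilon)=\mathcal{O}\big(M(\epsilon/10)^{\hq}\log^{q+1}(1/\epsilon)\big).
\]
\end{proposition}

\begin{proof}
For $v$ in the compact set $\cP_0\cap S'$, we have
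\begin{equation}\label{eq:slater}
\dist(v,\cP\cap S')\leq\kappa\dist(v,\cP).
\end{equation}
Indeed, a nearest point of $\cP$ enters $S'$ after moving a distance $\mathcal{O}(\dist(v,\cP))$ towards a fixed point of $\Gamma(\cX)\subseteq\Int S'$. The polytope $\cA_{K(\epsilon)}\cap S'$ now gives the first inequality.

For the second one, move the facets of an optimal polytope slightly outward. This gives a simple polytope $Q\supseteq\cP\cap S'$ with error at most $\epsilon/8$ and at most $M(\epsilon/10)$ facets. Its barycentric subdivision has $q!$ simplices for each vertex, hence $\mathcal{O}(M(\epsilon/10)^{\hq})$ simplices. The affine functions $f_l(y):=(n^l)\T(y-\hat y^l)+\epsilon/8$ take values in $[0,\Lambda]$ on $Q$, for a constant $\Lambda$. Let $\rho:=\epsilon/(4(q+1)\Lambda)$.

Label each iteration $k$ with $\delta_k>\epsilon$ by its class, a simplex containing $\hat y^k$, and the integers $\lfloor\log_2(\beta_i^k+\rho)\rfloor$, where $\beta_0^k,\ldots,\beta_q^k$ are the barycentric coordinates of $\hat y^k$. If $l<k$ have the same label, then $\beta_i^k\leq2\beta_i^l+\rho$ for all $i$. Hence
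\[
f_l(\hat y^k)\leq2f_l(\hat y^l)+(q+1)\rho\Lambda=\epsilon/2,
\]
contradicting Lemma~\ref{lem:sep}. Counting the labels finishes the proof.
\end{proof}

\begin{corollary}\label{cor:ratio}
Let $a,a'$ be the exponents of two runs on the same problem with the same $S$ and arbitrary norms. Then $a\leq\hq\, a'$. In particular, $a=a'$ if $q\leq3$.
\end{corollary}

\begin{proof}
Combine Proposition~\ref{prop:compare} with the equivalence of norms.
\end{proof}

Theorem~\ref{thm:main}(b), applied to the Euclidean norm, shows that the factor $\hq$ is attained.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Proposition~\ref{prop:basic} bounds the exponent of a basic run by $\sigma/2$. Applying it to a norm of Chebyshev type with $\gamma=+\infty$, and using the first part of Proposition~\ref{prop:compare}, we get $M(\epsilon)=\mathcal{O}(\epsilon^{-1/2})$. The second part then bounds the exponent of every run by $\hq/2$.
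\end{proof}

For norms of Chebyshev type, Proposition~\ref{prop:basic} is sharp on each semialgebraic problem.

\begin{theorem}\label{thm:semi}
Let $\cP$ be semialgebraic with normal dimension $d$. Then $M(\epsilon)=\Theta(\epsilon^{-d/2})$, and every basic run with a norm of Chebyshev type satisfies $K(\epsilon)=\mathcal{O}(M(\epsilon))$.
\end{theorem}

\begin{proof}
Such a run uses only extreme normals. If $d=0$, then $E$ is finite and the run terminates. For $d\geq1$, it remains to show that $M(\epsilon)=\Omega(\epsilon^{-d/2})$. Let
\[
\Phi(y):=\max_{w\in\Delta}\big(h(w)-w\T y\big).
\]
This function is convex and Lipschitz, $\cP=\{\Phi\leq0\}$, and $\Phi(y+tc)=\Phi(y)-t$.

The points $(u,h(u))$ with $u\in E$ are the extreme points of the hypograph of $h$ over $\Delta$. They form a semialgebraic set of dimension $d$, some nonempty relatively open part of which is a smooth $d$-manifold. By Straszewicz's theorem, this part contains an exposed point $(u^\ast,h(u^\ast))$. Thus $u^\ast$ is the only maximizer defining $\Phi(y^\ast)$ for some $y^\ast$, and we may take $\Phi(y^\ast)=0$. Moving $y^\ast$ most of the way towards a minimizer of $y\mapsto(u^\ast)\T y$ over $\Gamma(\cX)$ preserves these properties and gives $y^\ast\in\Int S'$. Since $h$ is Lipschitz, $E$ is parametrized near $u^\ast$ by a smooth immersion $\psi$ with $h\circ\psi$ smooth.

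For $y$ near $y^\ast$, we have $\Phi(y)=\max_t(h(\psi(t))-\psi(t)\T y)$. For almost every such $y$, the maximizer is unique, because $\Phi$ is differentiable at $y$, and nondegenerate, by Sard's theorem. After a small change of $y^\ast$, we may assume this at $y^\ast$, with maximizer $t^\ast$. Put $y(\tau):=y^\ast+D\psi(t^\ast)\tau$ for $\tau\in\R^d$. By the implicit function theorem, $\Phi(y(\tau))$ is smooth near zero with a positive definite Hessian.

Consider the points $y(\tau)+(\Phi(y(\tau))-\kappa_1\epsilon)c$, where $\tau$ ranges over a grid of mesh $\kappa_2\sqrt\epsilon$ in a small fixed ball around zero. For small $\epsilon$, they lie in $S'$. If $\kappa_1$ is large, then each is farther than $\epsilon$ from $\cP$. If $\kappa_2$ is then chosen large, strong convexity puts the midpoint of any two in $\cP\cap S'$. A halfspace containing $\cP\cap S'$ thus excludes at most one of these $\Omega(\epsilon^{-d/2})$ points.
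\end{proof}

\begin{remark}\label{rem:repair}
Lemma~\ref{lem:sep} and Proposition~\ref{prop:basic} do not use that $v^k$ is farthest. One may therefore keep any norm and any $\gamma$ for selecting $v^k$ and for stopping, and take the cut from an extreme solution of \eqref{eq:dual} with $\lambda=0$ and a norm of Chebyshev type. By \eqref{eq:slater}, this variant needs $\mathcal{O}(\epsilon^{-d/2})$ iterations. It solves one extra scalarization per iteration.
\end{remark}

\section{Forcing the initial iterations}\label{sec:force}

We turn to Theorem~\ref{thm:main}(b). Since the norm and the choices among ties are arbitrary, we first construct a polyhedron that every run must reach. Throughout, $m=\min\{\sigma,\hq\}$ and $r:=1/(20m)$.

A set $\cP$ is called \emph{conic} if it is the intersection of $C$ with halfspaces $\{y\mid w\T y\geq\beta\}$ whose data $(w,\beta)$ range over a compact subset of $\Int C^+\times\R$. Then $C\setminus\cP$ is bounded. Choose $p\in\Int C^+$ and a large $R$ with $p\T y<R$ on $C\setminus\cP$. We identify $\cP$ with the problem given by $\Gamma(x)=x$ and $\cX=\{y\in\cP\mid p\T y\leq R\}$, whose upper image it is. For every admissible $S$, the set $\Int S$ contains $\conv(\cX\cup\{0\})$, hence the closure of $C\setminus\cP$.

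\begin{lemma}\label{lem:greedy}
Every run on a conic set has $\lambda^k=0$ for all $k$. Moreover, with $\cP_{k+1}:=\cP_k\cap\cH(w^k)$ and $g_k:=h-h_{\cP_k}$, we have
\begin{equation}\label{eq:greedy}
g_k(w)\leq\delta_k\dn{w}\quad\text{for all }w\in C^+,\qquad g_k(w^k)=\delta_k.
\end{equation}
\end{lemma}

\begin{proof}
If $\lambda^k>0$, then complementary slackness gives $y^k\in\bd S$ and $w^k\in N(y^k)$. As $\cP$ and $C$ coincide near $y^k$, we get $h(w^k)=0$. Since $v^k\in C\cap S$, the value of \eqref{eq:dual} is nonpositive, a contradiction. Hence $\cA_k=\cP_k\cap S$. Since $\cP_k\setminus\cP\subseteq S$, every point of $\cP_k$ is within distance $\delta_k$ of $\cP$. This gives the inequality in \eqref{eq:greedy}, and $g_k(w^k)\geq h(w^k)-(w^k)\T v^k=\delta_k$.
\end{proof}

\begin{definition}
A conic polyhedron $\Pi$ is a \emph{checkpoint} if there is a continuous, concave, positively homogeneous function $b$ on $C^+$, called its \emph{barrier}, such that:
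\begin{enumerate}[(i)]
\item $b\geq h_\Pi$, with strict inequality on $\Int C^+$ outside finitely many \emph{exceptional} rays;
\item every run on every conic set with $h_\Pi\leq h\leq b$ has $\cP_k=\Pi$ for some $k$.
\end{enumerate}
\end{definition}

Take $w^\ast$ from Lemma~\ref{lem:index}(c). Fix a closed convex cone $U\subseteq\Int C^+\cup\{0\}$, with $w^\ast\in\Int U$, in which any two unit vectors are within dual distance $r$. Fix also a compact convex neighborhood $V\subseteq\Int U$ of $w^\ast$. Evaluating a subgradient of $\dn{\cdot}$ at $w'$ on $w'+w''$ gives
\begin{equation}\label{eq:mono}
\dn{w'+w''}\geq\dn{w'}+(1-r)\dn{w''}\qquad\text{for all }w',w''\in U.
\end{equation}
A subset of $\Pi$ is called \emph{narrow} if every facet of $\Pi$ that meets it has its normal in $U$. We write $\Pi[w]$ for the face of $\Pi$ on which $y\mapsto w\T y$ is minimal.

\begin{lemma}\label{lem:first}
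There is a checkpoint $\Pi$ such that $\Pi[w]$ is narrow for every $w\in V$.
\end{lemma}

\begin{proof}
Let $b_0(w)$ be the geometric mean of the numbers $\zeta\T w$, where $\zeta$ ranges over generators of the extreme rays of $C$. It vanishes exactly on $\bd C^+$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:strict}
b_0(w'+w'')>b_0(w')+b_0(w'')
\end{equation}
whenever $w',w''\in C^+$ are linearly independent and $w'+w''\in\Int C^+$.

Start with $W_0:=\{w_1,\ldots,w_J\}$. Given $W_l$ and $b_l$, let $\Pi_l:=\{y\mid w\T y\geq b_l(w)\text{ for all }w\in W_l\}$. Let $p^l$ maximize $b_l-h_{\Pi_l}$ over the unit vectors of $C^+$, with value $\eta_l$. With $\tau_l:=2^{-l-2}$, define
\[
W_{l+1}:=W_l\cup\{p^l\},\quad \Pi_{l+1}:=\{y\in\Pi_l\mid(p^l)\T y\geq b_l(p^l)\},\quad b_{l+1}:=(1-\tau_l)b_l+\tau_lh_{\Pi_{l+1}}.
\]
By linear programming duality and the superadditivity of $b_l$, we have $h_{\Pi_{l+1}}\leq b_{l+1}\leq b_l$, with equality on $W_{l+1}$. So the definitions are consistent. Each $b_l-\frac12b_0$ is concave. Hence \eqref{eq:strict} holds for $b_l$, and the same duality argument shows that $h_{\Pi_l}<b_l$ on $\Int C^+$ outside the rays of $W_l$. In particular, $\eta_l>0$ and $p^l\in\Int C^+$.

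We claim that $\Pi_l$ is a checkpoint with barrier $b_l$. This is clear for $l=0$. If $h_{\Pi_{l+1}}\leq h\leq b_{l+1}$, then the run reaches $\Pi_l$ by induction. For unit vectors $w$,
\[
h(w)-h_{\Pi_l}(w)\leq b_{l+1}(w)-h_{\Pi_l}(w)\leq b_l(w)-h_{\Pi_l}(w)\leq\eta_l,
\]
with equality at $p^l$. Equality in the last step requires $w$ to lie in $\Int C^+$ and outside the rays of $W_l$. Equality in the middle step then requires $w=p^l$. By \eqref{eq:greedy}, the run moves to $\Pi_{l+1}$.

Next, the nonincreasing sequence $(\eta_l)$ tends to zero. Otherwise, $b_0(p^l)$ is bounded away from zero, so the $p^l$ lie in a compact subset of $\Int C^+$. There, the concave functions $b_l$ and $h_{\Pi_l}$, which lie between $0$ and $b_0$, are uniformly Lipschitz. Since $b_l-h_{\Pi_l}$ vanishes at $p^0,\ldots,p^{l-1}$, the points $p^l$ would be uniformly separated, which is impossible.

Finally, suppose that a facet of $\Pi_l$ with unit normal $u\notin U$ meets $\Pi_l[w]$, where $w\in V$. Then $h_{\Pi_l}(w+u)=h_{\Pi_l}(w)+h_{\Pi_l}(u)$, so
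\[
\tfrac12\big(b_0(w+u)-b_0(w)-b_0(u)\big)\leq b_l(w+u)-b_l(w)-b_l(u)\leq\eta_l\dn{w+u}.
\]
By \eqref{eq:strict} and compactness, the left side has a positive lower bound. Thus $\Pi_l$ has the required property for large $l$.
\end{proof}

\begin{lemma}\label{lem:extend}
Let $\Pi$ be a checkpoint with barrier $b$, let $p\in U$, and let $h_\Pi(p)<\beta<b(p)$. If $\{y\in\Pi\mid p\T y=\beta\}$ is narrow, then $\Pi':=\{y\in\Pi\mid p\T y\geq\beta\}$ is a checkpoint.
\end{lemma}

\begin{proof}
Assume that $\dn{p}=1$, and let $\delta:=\beta-h_\Pi(p)$. Choose $y^\ast$ in the relative interior of the new facet, and $\tau\in(0,1)$ with $\tau\norm{y^\ast}<(1-r)\delta$. Define
\[
b'(w):=(1-\tau)h_{\Pi'}(w)+\tau\min\{b(w),w\T y^\ast\}.
\]
By linear programming duality, each $w\in C^+$ can be written as $w=\alpha p+\omega$ with $\alpha\geq0$, $\omega\in C^+$ and $h_{\Pi'}(w)=\alpha\beta+h_\Pi(\omega)$. If $\alpha>0$, then $\omega$ is normal to $\Pi$ at a point of the new facet, so $\omega\in U$.

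We have $b(w)\geq\alpha b(p)+b(\omega)\geq h_{\Pi'}(w)$. The last inequality is strict if $\alpha>0$, or if $\alpha=0$ and $w\in\Int C^+$ is not exceptional. Also, $w\T y^\ast>h_{\Pi'}(w)$ outside the ray of $p$. Hence $b'\leq b$, and $b'$ satisfies (i).

If $h_{\Pi'}\leq h\leq b'$, then the run reaches $\Pi$. Since $h_\Pi$ is nonnegative and superadditive, \eqref{eq:mono} gives
\[
h(w)-h_\Pi(w)\leq\alpha\delta+\tau\big(\omega\T y^\ast-h_\Pi(\omega)\big)\leq\alpha\delta+\tau\norm{y^\ast}\dn{\omega}<\delta\dn{w}\quad\text{if }\omega\neq0.
\]
As $h(p)=\beta$, the next polyhedron is $\Pi'$.
\end{proof}

We use these cuts to create the face on which the construction will take place.

\begin{lemma}\label{lem:face}
There are a checkpoint $\Pi$, a point $y^\circ\in\Pi$, and linearly independent vectors $a^1,\bar a^1,\ldots,a^m,\bar a^m\in U$ with the following properties. For $s\in[0,1]$, let $u_i(s):=(1-s)a^i+s\bar a^i$. For $\mathbf{s}\in[0,1]^m$ and a nonempty set $Z\subseteq[m]:=\{1,\ldots,m\}$, let $\mu_Z(\mathbf{s})$ be the minimum of $\dn{\cdot}$ over $\conv\{u_i(s_i)\mid i\in Z\}$.
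\begin{enumerate}[(a)]
\item Exactly $2m$ facets contain $y^\circ$. They are narrow, and their normals are the $a^i$ and $\bar a^i$.
\item $\dn{\bar a^i-a^i}<r$ and $1-2r<\dn{u_i(s)}<1+2r$ for all $i$ and $s$.
\item $\max\mu_{[m]}<\min\mu_Z$ whenever $Z\neq[m]$.
\item There are $\rho>0$ and nondegenerate intervals $T_i\subseteq(0,1)$ such that, if $\mathbf{s}\in\prod_iT_i$ and $\mu_Z(\mathbf{s})$ is attained by a convex combination with positive weights, then these weights are at least $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a face $G$ \emph{simple} if the facets containing it have linearly independent normals; this includes $G=\Pi$. Suppose that $G$ is simple, that $p\in U$ is neither exceptional nor in the span of these normals, and that $\Pi[p]\subseteq G$ is narrow. If $\beta$ is slightly larger than $h_\Pi(p)$, then Lemma~\ref{lem:extend} applies, and the hyperplane $\{p\T y=\beta\}$ meets $\ri G$ and contains no vertex. Its intersection with $G$ is a simple face of the new checkpoint, with $p$ as one more normal. The new facet is narrow, and narrow facets stay narrow. We call this operation \emph{appending} $p$.

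\emph{Step 1: the vectors $a^i$.} Start with the checkpoint of Lemma~\ref{lem:first} and a centered $m$-tuple in $\Int V$. Since $m<q$, a perturbation ensures that its span $L$ contains no exceptional ray. By Lemma~\ref{lem:index}(a), there is an $L$-extreme vector $w^\circ\in\cone V$.

Suppose, for some $l<m$, that we have a checkpoint $\Pi$ with a simple face $G$ whose normals $a^1,\ldots,a^l$ lie in $L\cap\Int U$. Suppose also that $a^1,\ldots,a^l,w^\circ$ are linearly independent and that $\Pi[w^\circ]\subseteq G$ is narrow. This holds for $l=0$. Let $a:=\sum_{i\leq l}a^i$ and $p:=w^\circ-\tau a$. For small $\tau>0$, we have $p\in\Int U$ and $\Pi[p]=\Pi[w^\circ]$, because $a\T y$ is constant on $G$. We can also take $p$ nonexceptional. Append $p$, with right-hand side $\beta$. If $l+1=m$, put $a^m:=p$ and stop.

Otherwise, keep $\beta$ and replace $p$ by a nearby vector $a^{l+1}\in L$ such that $a^1,\ldots,a^{l+1},w^\circ$ are linearly independent. The conclusions of appending persist. The new halfspace excludes $\Pi[w^\circ]$, so all minimizers of $(w^\circ)\T y$ over the new polyhedron lie on the new facet. There,
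\[
(w^\circ)\T y=\beta+\tau a\T y+(p-a^{l+1})\T y.
\]
The vertices of this facet move continuously along fixed edges of $\Pi$, and $a\T y$ is minimal exactly on $G$. For $a^{l+1}$ close to $p$, all minimizers therefore lie in $G$. This restores the hypothesis with $l+1$ in place of $l$.

At the end, $w^\circ\in\ri\cone\{a^1,\ldots,a^m\}$. Take $w'$ and $z$ from Lemma~\ref{lem:index}(b). By the choice of $U$, we have $(1-r)\dn{a^i}\leq z\T a^i\leq\dn{a^i}$. Rescale so that $z\T a^i=1$. Then $a^1,\ldots,a^m$ are centered and $1\leq\dn{a^i}<1+2r$.

\emph{Step 2: the vectors $\bar a^i$.} For $i=1,\ldots,m$ in turn, let $a$ be the sum of the normals of the current simple face $G$. Choose $e$ outside their span, which is possible as $2m\leq q$. Let $\bar a^i:=a^i+\tau a+\tau'e$, where first $\tau>0$ and then $\tau'>0$ are chosen small. Then $\Pi[\bar a^i]\subseteq\Pi[a^i+\tau a]=G$, and we can take $\bar a^i$ nonexceptional and append it. Any $y^\circ$ in the relative interior of the final face satisfies (a). Since $\bar a^i$ can be arbitrarily close to $a^i$, we also obtain (b) and (c).

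\emph{Step 3: the weights.} Multiplying $a^i$ and $\bar a^i$ by a factor $\kappa_i$ close to one preserves (a)--(c). Regard the $\mu_Z$ as continuous functions of $(\mathbf{s},\kappa)$. The finitely many closed sets $\{\mu_Z=\mu_{Z'}\}$ have nowhere dense boundaries. Hence there is an open box $O$ of parameters on which each of these equalities holds everywhere or nowhere.

Suppose that, at some point of $O$, the minimum $\mu_Z$ is attained with positive weights. Let $\emptyset\neq Z'\subsetneq Z$ and $i\in Z\setminus Z'$. Decreasing $\kappa_i$ strictly decreases $\mu_Z$, because the new simplex meets the ray of the old minimizer closer to the origin. It does not change $\mu_{Z'}$. Thus $\mu_Z<\mu_{Z'}$ throughout $O$, and all minimizers for $Z$ have positive weights throughout $O$. By compactness, these weights are bounded below on a closed box inside $O$. Fixing $\kappa$ in this box gives (d).
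\end{proof}

\section{The lower bound}\label{sec:slow}

We fix the objects of Lemma~\ref{lem:face} and round off the $m$ ridges with normals $a^i,\bar a^i$. Usually, the errors along different ridges will have different sizes, so that the algorithm refines one ridge at a time. At selected scales, they will be equal in many places, and the algorithm will combine these places in all possible ways.

A dyadic interval $I\subseteq[0,1]$ has \emph{generation} $j=j(I)$ if its length is $2^{-j}$. Let $t_I$ be its midpoint, and define
\[
\varphi(s):=s(1-s)+\sum_I3^{-j(I)}\min\{s,t_I\}\big(1-\max\{s,t_I\}\big),
\]
where the sum is over all dyadic intervals. This function is concave and Lipschitz, and it vanishes at $0$ and $1$. On an interval $I$ of generation $j$, the difference between $\varphi$ and its chord is symmetric about $t_I$, where its slope drops by $3^{-j}$. Its value at $t_I$ is
\[
e_j:=\frac{4^{-j}}4+\frac{6^{-j}}4+\frac{4^{-j}}8\sum_{l>j}\Big(\frac23\Big)^l=4^{-j-1}\Big(1+2\Big(\frac23\Big)^j\Big).
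\]
Since $e_j\leq3^{-j}$, the difference is at most $e_j(1-|s-t_I|/2)$ on $I$. Note also that $e_{j+1}\leq e_j/4$.

Choose an integer $\nu$ with $\rho(4^\nu-1)\geq1$, and let $\theta_i:=1+i/m$ for $i\in[m]$. For each $i\in[m]$ and each $j\geq j_0$, select $n_j:=\lfloor2^j/j^2\rfloor$ dyadic intervals of generation $j$ in $T_i$, called \emph{teeth}. For fixed $i$, all teeth are to have disjoint interiors. If $j_0$ is large, this is achieved by placing them side by side, since $\sum_jj^{-2}<\infty$.

Let $\varphi_i:=\theta_i\varphi$ outside the teeth of index $i$. On a tooth of generation $j$, let $\varphi_i$ agree with $\theta_i\varphi$ at the endpoints, be affine on both halves, and exceed its chord by $e_{j+\nu}$ at the midpoint. Then $\varphi_i$ lies between the chord and $\theta_i\varphi$ on each tooth. It is the infimum of $\theta_i\varphi$ and the lines extending these affine pieces, so it is concave and Lipschitz. For small $\eta>0$, we define the conic set
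\begin{equation}\label{eq:instance}
\cP:=\{y\in\Pi\mid u_i(s)\T(y-y^\circ)\geq\eta\varphi_i(s)\text{ for all }i\in[m],\ s\in[0,1]\}.
\end{equation}

This system has a compact index set and a Slater point, so $N(y)$ is generated by the normals of the active constraints. For each $i$, the active values of $s$ form an interval. Hence every $w\in N(y)$ has the form
\begin{equation}\label{eq:decomp}
w=\omega+\sum_{i\in Z}\alpha_iu_i(s_i),
\end{equation}
where $\omega$ is normal to $\Pi$ at $y$, $\alpha_i>0$, and the constraints with parameters $s_i\in(0,1)$ are active. In particular, the normal dimension is at most one.

Let $\Lambda$ be an upper bound on $[0,1]$ for $2\varphi$ and for all chord lines and supporting lines of the $\varphi_i$, using one-sided tangents at $0$ and $1$.

\begin{lemma}\label{lem:small}
The following statements hold for sufficiently small $\eta$.
\begin{enumerate}[(a)]
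\item For any affine functions $\ell_1,\ldots,\ell_m\colon[0,1]\to[0,\Lambda]$, there is $y\in\Pi$ with $u_i(s)\T(y-y^\circ)=\eta\ell_i(s)$ for all $i$ and $s$.
\item $h(u_i(s))=u_i(s)\T y^\circ+\eta\varphi_i(s)$, and $h$ is linear on each $\cone\{u_1(s_1),\ldots,u_m(s_m)\}$.
\item If $Z\neq\emptyset$ in \eqref{eq:decomp}, then $\omega\in U$.
\item Every run on $\cP$ reaches $\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:face}(a) and linear independence. Applying (a) to supporting lines gives (b). If a constraint with normal $u_i(s)$ is active at $y$, then the slack of $a^i$ or $\bar a^i$ at $y$ is at most $\eta\Lambda$. Thus $y$ is close to a compact narrow facet, which gives (c).

Let $b$ be the barrier of $\Pi$. The function $s\mapsto b(u_i(s))-u_i(s)\T y^\circ$ is concave, nonnegative and not identically zero. It is therefore at least a positive multiple of $\min\{s,1-s\}$, hence at least $\eta\varphi_i(s)$ for small $\eta$. By \eqref{eq:decomp} and the superadditivity of $b$, we get $h_\Pi\leq h\leq b$, which proves (d).
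\end{proof}

\begin{lemma}\label{lem:parts}
Suppose that $\cP_k\subseteq\Pi$ and $G:=\max_{i,s}g_k(u_i(s))>0$.
\begin{enumerate}[(a)]
\item If $w^k=w'+w''$ with $w',w''\in U\cap N(y^k)$, then $g_k(w'')\geq(1-r)\delta_k\dn{w''}$.
\item In a decomposition \eqref{eq:decomp} of $w^k$ at $y^k$, we have $\omega=0$ and $g_k(u_i(s_i))\geq(1-5r)G$ for all $i\in Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $g_k$ is subadditive on $N(y^k)$, where $h$ is linear. By \eqref{eq:greedy}, we get $\delta_k\dn{w^k}\leq\delta_k\dn{w'}+g_k(w'')$, and (a) follows from \eqref{eq:mono}.

Since $\cP_k\subseteq\Pi$, we have $g_k(\omega)=0$. Thus $Z\neq\emptyset$ and $\omega\in U$, and (a) gives $\omega=0$. Finally, $\delta_k\geq G/(1+2r)$ by Lemma~\ref{lem:face}(b). So (a) gives $g_k(u_i(s_i))\geq(1-r)(1-2r)G/(1+2r)\geq(1-5r)G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We use the set \eqref{eq:instance}. The assertion on norms of Chebyshev type follows from Lemma~\ref{lem:greedy} and Proposition~\ref{prop:basic}. Now consider any run with the given norm.

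For a fixed $i$, call a dyadic interval \emph{ordinary} if it is not contained in a tooth. Define the \emph{height} of an ordinary interval of generation $j$ as $\theta_ie_j$, that of a tooth of generation $j$ as $e_{j+\nu}$, and that of a half of a tooth as zero. On each such interval $I$, the difference between $\varphi_i$ and its chord is at most the height times $1-|s-t_I|/2$, with equality at $t_I$. If two positive heights differ, then the ratio of the smaller to the larger is at most
\begin{equation}\label{eq:gap}
1-\frac1{2m}<1-5r.
\end{equation}
A positive height belongs either only to ordinary intervals of one index $i$, or only to teeth of one generation.

We say that $\cP_k$ is a \emph{product state} if there are finite partitions $\mathcal{I}_1,\ldots,\mathcal{I}_m$ of $[0,1]$ into intervals of these three kinds such that
\[
\cP_k=\Pi\cap\bigcap\{\cH(u_i(s))\mid i\in[m],\ s\text{ is an endpoint in }\mathcal{I}_i\}.
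\]
The checkpoint $\Pi$ is a product state. In a product state, $g_k(u_i(s))$ equals $\eta$ times the difference between $\varphi_i$ and its chord on the interval of $\mathcal{I}_i$ containing $s$. Here, one inequality follows by combining the two endpoint constraints, and the other by applying Lemma~\ref{lem:small}(a) to chord lines. Let $G$ be $\eta$ times the largest height in the partitions. We show that the run reaches another product state.

\emph{Case 1: the largest height belongs to ordinary intervals of index $i$.} By Lemma~\ref{lem:parts}(b) and \eqref{eq:gap}, $w^k$ is a multiple of $u_i(s)$, where $s$ lies in an interval $I$ of largest height. If $s\neq t_I$, then Lemma~\ref{lem:face}(b) gives
\[
\frac{g_k(u_i(s))}{\dn{u_i(s)}}\leq\frac{G(1-|s-t_I|/2)}{\dn{u_i(t_I)}-r|s-t_I|}<\frac{G}{\dn{u_i(t_I)}},
\]
contradicting \eqref{eq:greedy}. So the iteration bisects $I$.

\emph{Case 2: the largest height belongs to teeth of generation $j$.} We will see that the teeth of one generation are all bisected in the same phase. Their ancestors have larger heights, so all of them are present in the partitions. A \emph{pattern} is a family $\mathbf{t}=(t_i)_{i\in Z}$, where $\emptyset\neq Z\subseteq[m]$ and $t_i$ is the midpoint of such a tooth of index $i$. Its subpatterns are its nonempty subfamilies, including itself. A cut \emph{uses} $\mathbf{t}$ if its normal is a multiple of a convex combination $\sum_{i\in Z}\alpha_iu_i(t_i)$ with all $\alpha_i\geq\rho$.

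We claim that, until all singleton patterns have been used, each iteration uses a new pattern $\mathbf{t}$, and $\delta_k=G/\mu_Z(\mathbf{t})$. Assume this for the earlier iterations of the phase, and let $k$ denote the current one.

First, let $\mathbf{t}$ be a pattern with no used subpattern. We show that
\begin{equation}\label{eq:flat}
g_k\Big(\sum_{i\in Z}\beta_iu_i(t_i)\Big)=G\sum_{i\in Z}\beta_i\qquad\text{for all }\beta\geq0.
\end{equation}
The inequality $\leq$ follows from Lemma~\ref{lem:small}(b). For the converse, take $y$ from Lemma~\ref{lem:small}(a), where $\ell_i$ is the chord line of the tooth containing $t_i$ for $i\in Z$, and $\ell_i\equiv\Lambda$ otherwise. This point lies in the product state at which the phase began. It violates $\cH(u_i(t_i))$ by exactly $G$ for $i\in Z$. At any other midpoint $t'$ of a tooth of generation $j$ and index $i\in[m]$, we have $\ell_i(t')\geq\theta_i\varphi(t')$. So $y$ satisfies $\cH(u_i(t'))$ with slack at least
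\[
\eta(\theta_ie_j-e_{j+\nu})\geq(4^\nu-1)G.
\]
Every used pattern contains such a midpoint. Its cut therefore has slack at least $\rho(4^\nu-1)G-G\geq0$ at $y$. Hence $y\in\cP_k$, which proves \eqref{eq:flat}.

Some singleton is unused, so $\max_{i,s}g_k(u_i(s))$ is still $G$. By Lemma~\ref{lem:parts}(b) and \eqref{eq:gap}, we have $w^k=\sum_{i\in Z}\alpha_iu_i(s_i)$ with each $s_i$ in the interior of a tooth of generation $j$. If $s_i$ were not the midpoint, then all constraints along its half of the tooth would be active. We could then split off from $w^k$ a positive multiple of an endpoint normal, on which $g_k$ vanishes. This contradicts Lemma~\ref{lem:parts}(a). Thus $(s_i)_{i\in Z}$ is a pattern. In the same way, if one of its subpatterns had been used, then we could split off a small multiple of the normal of that cut, again a contradiction.

The pattern is therefore new, and \eqref{eq:flat} applies to it. By \eqref{eq:greedy}, the normalized weights $\alpha_i$ attain $\mu_Z$, and $\delta_k=G/\mu_Z$. They are at least $\rho$ by Lemma~\ref{lem:face}(d). This proves the claim.

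There are fewer than $(n_j+1)^m$ patterns, so all singletons are eventually used. The other cuts of the phase are then redundant by Lemma~\ref{lem:small}(b), and the run is in the product state with all teeth of generation $j$ bisected.

Suppose that only patterns with $Z=[m]$ have been used so far, and that one of them is still unused. Then \eqref{eq:flat} gives $\delta_k\geq G/\max\mu_{[m]}$. By Lemma~\ref{lem:face}(c), the next pattern also has $Z=[m]$. Consequently, the phase begins by using all $n_j^m$ such patterns.

\emph{Counting the iterations.} Only finitely many intervals have height above a given positive number, so Case 2 occurs for every $j\geq j_0$. In both cases, $\delta_k=\Theta(G)=\Theta(4^{-j})$, where $j$ is the generation being processed. Generation $j$ accounts for at least $n_j^m$ and at most $m2^j+(n_j+1)^m$ iterations. Hence $K(\epsilon)=\Omega(\epsilon^{-m/2}\log^{-2m}(1/\epsilon))$ and $K(\epsilon)=\mathcal{O}(\epsilon^{-m/2})$.
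\end{proof}

\section{An example}\label{sec:example}

The problem \eqref{eq:instance} depends on the norm and is not semialgebraic. For the Euclidean norm and $\gamma=+\infty$, the loss already occurs for two independent copies of the standard test problem \cite[Example 1]{auu2}. After a translation, let $C=\R^4_+$, $\Gamma(x)=x$, and let $\cX$ be the product of two unit discs centered at the origin. Then $\cP=D\times D$, where $D$ is the unit disc plus $\R^2_+$. We initialize with the coordinate vectors.

\begin{proposition}
For this problem with $\gamma=+\infty$, every run with the Euclidean norm satisfies $\delta_k=\Theta(k^{-1})$. Every basic run with the $\ell_\infty$-norm satisfies $\delta_k=\Theta(k^{-2})$.
\end{proposition}

\begin{proof}
The second statement follows from Theorem~\ref{thm:semi} and Proposition~\ref{prop:compare} with $d=1$. For the first, let $R_j\supseteq D$ be given by the supporting halfplanes of $2^j+1$ equally spaced unit normals in $\R^2_+$. Put $\vartheta:=\pi/2^{j+2}$ and $f:=1/\cos\vartheta-1$. The $2^j$ vertices of $R_j$ are the points $-u/\cos\vartheta$, where $u$ is a unit bisector of two consecutive normals. They have distance $f$ from $D$. We show that the run passes from $R_j\times R_j$ to $R_{j+1}\times R_{j+1}$ in $4^j+2^{j+1}$ iterations, each with $f\leq\delta_k\leq\sqrt2f$. Since $f=\Theta(4^{-j})$, this suffices.

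The farthest points of $R_j\times R_j$ are its $4^j$ vertices, at distance $\sqrt2f$. The cut at a vertex is the sum of the two corresponding bisector constraints. Its violation at any other vertex is at most $f+\cos2\vartheta/\cos\vartheta-1=2\cos\vartheta-2<0$. So all $4^j$ cuts are made.

Let $(y_1,y_2)$ satisfy these cuts and lie in $R_j\times R_j$. Let $x_i\leq f$ be the largest violation $-u\T y_i-1$ over the bisectors $u$. Then $x_1+x_2\leq0$. Each unit normal is $\alpha u_0+\beta u$ with $\alpha,\beta\geq0$, where $u_0$ is a normal of $R_j$ and $u$ is an adjacent bisector. Its violation at $y_i$ is at most $\alpha+\beta-1+\beta x_i$. Evaluating at the vertex and at the point $-u_0\in D$ shows that this expression is at most $f$ for $x_i=f$, and at most zero for $x_i=\cos\vartheta-1\geq-f$. Hence $\dist(y_i,D)\leq\max\{0,(f+x_i)/2\}$, and
\[
\dist(y_1,D)+\dist(y_2,D)\leq f.
\]
The distance to $\cP$ is thus at most $f$, with equality only if one component is a vertex of $R_j$ and the other lies in $D$. Taking the other component far inside $D$ shows that each vertex gives such a point until its own bisector constraint is added. The next $2^{j+1}$ iterations therefore add exactly these constraints.
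\end{proof}

\section{Conclusion}\label{sec:concl}

With four or more objectives, the norm can change the convergence exponent on a fixed problem by a factor of up to $\hq$. On problems of normal dimension one, the worst-case exponent of basic runs is determined by the index of the norm, and only norms of Chebyshev type always retain the rate $\mathcal{O}(k^{-2})$. Remark~\ref{rem:repair} recovers this rate when the error is measured in another norm. We have not determined the exact exponent for normal dimension $d\geq2$ and $\sigma\geq2$. It also remains open how much an active truncation constraint can slow down norms of index less than $\hq$.

\end{document}
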